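\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\ad}{ad}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\g}{\mathfrak g}
\newcommand{\eps}{\varepsilon}

\title{Approximate Lagrangian controllability of the isothermal Smagorinsky
recirculation model by a single generic pump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of artificial water recirculation of Fern\'andez, Mart\'inez and
Alvarez-V\'azquez, a pump acts on a three-dimensional reservoir through one
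function of time, its flow rate, which multiplies a fixed normal velocity
profile on the boundary. We study what such a control can achieve in the
isothermal Smagorinsky system. Assume that the pump is reversible, that its
openings contain three flat pieces with linearly independent normals, and that
its profile is generic. We prove that, starting from rest and given enough
time, this single pump makes the particles of any compact part of the reservoir
follow any prescribed smooth incompressible motion, to any accuracy. The flow
rate can be arbitrarily small in $C^1$ and in $L^2$. The mechanism is a
boundary layer current, created by the turbulent viscosity, whose direction can
be reversed. With two such pumps the motion can be followed at arbitrarily
small $H^1$ cost, also in the Navier--Stokes system, whereas with one pump this
cost cannot in general be made small.
\end{abstract}

\section{Introduction: The environmental problem}

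The deep layers of a eutrophic reservoir lose their oxygen as organic matter
decays, while the water near the surface stays well aerated. Artificial
recirculation tries to correct this with a few pumps, each of which draws water
through a collector and returns it through an injector. Once the installation
is built, the operator can only choose the flow rates, and with these few
functions of time a whole continuum of water has to be rearranged.

Fern\'andez, Mart\'inez and Alvarez-V\'azquez \cite{FMA} formulated this task
as an optimal control problem, with a Smagorinsky model for the flow (analyzed
in \cite{FAM}) and a constraint on the mean oxygen concentration in a
prescribed region. They studied the existence of optimal controls, and they
asked whether variable pumping improves on a constant regime. Their
computations show a saving of roughly ten per cent. Behind that question lies a
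more basic one: \emph{which rearrangements of the water can the pumps produce
at all?}

For the hydrodynamic part of the model, without buoyancy, we prove that the
answer is \emph{approximately all of them, already with one pump}
(Theorem~\ref{th:one}). The water starts at rest, the flow rate may change
sign, and the time horizon is free. The reservoir is any smooth bounded domain
in which the openings of the pump contain three flat pieces, however small,
with independent normals. The velocity profile across the openings is generic,
and it is fixed once for all targets. Two such pumps achieve the same with an
arbitrarily small value of the cost functional of \cite{FMA}, even without
turbulent viscosity (Theorem~\ref{th:two}). One pump cannot
(Theorem~\ref{th:floor}).

A slowly operated pump only moves the water back and forth along the
streamlines of one Stokes flow, as in Purcell's scallop theorem \cite{Pu}. An
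oscillating pump also creates a mean current. The inertial part of this current
is even in the flow rate, so reversing the pump does not reverse it. The
Smagorinsky stress $|e|e$, however, is quadratic in size and \emph{odd}. We
show that at high frequency it dominates the inertial part and produces a
second Stokes flow, available with both signs. We then show that these two
flows, although determined by the same profile, generically generate a dense
Lie algebra. Mean currents under skewed oscillations of a turbulent boundary
layer are known in coastal hydrodynamics \cite{TM,Sc}; here the effect is
derived rigorously and used as a control.

Lagrangian controllability was developed by Glass and Horsin for the Euler and
the stationary Stokes equations \cite{GH1,GH2}, and by Liao, Sueur and Zhang
for the Navier--Stokes equations with slip conditions \cite{LSZ}. These works
move one curve or surface by means of infinite-dimensional boundary controls.
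The closest result to ours is that of Nersesyan \cite{Ne}, who approximates the
whole flow map on the torus with finitely many Fourier modes of a force acting
everywhere. For the velocity field, Liao, L\"u, Wang and Zhang \cite{LLWZ}
recently obtained global controllability with no-slip walls, using a normal
boundary velocity that is a free function of space and time. Buffe, Duca and
Parada \cite{BDP} obtained approximate controllability on the three-dimensional
torus with 24 specially designed localized forces. On the kinematic side, where
the vector fields need not solve a fluid equation, finite families generating
dense groups of diffeomorphisms are studied in \cite{AS,AK,De,JC}, and mixing
by two constructed flows in \cite{Mix}. As far as we know, no earlier result
steers the flow map of a viscous fluid with a single function of time.

Section~\ref{s:form} states the problem. Section~\ref{s:state} reduces the
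state equations to a system driven by two steady fields, and
Section~\ref{s:lie} studies their Lie algebra. The main theorems, and a
consequence for dissolved oxygen, are proved in Section~\ref{s:main}.

\section{Mathematical formulation of the controllability problem}\label{s:form}

We describe in turn the reservoir, the pumps, the flow and the objective.

\subsection{The physical domain}

The reservoir is a bounded connected open set $\Omega\subset\R^3$ with
$C^\infty$ boundary and outward unit normal $n$. We call
$\Gamma\subset\partial\Omega$ a \emph{faceted set} if it is the union of three
open flat discs $\Gamma_1,\Gamma_2,\Gamma_3$ whose normals $n_1,n_2,n_3$ are
linearly independent. Any open part of a smooth boundary contains such a set
after an arbitrarily $C^1$-small modification.

\subsection{The control variable}

A pump is described by a \emph{profile} $f\in C^\infty(\partial\Omega)$ with
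zero mean. In \cite{FMA} the profile has one sign on the collector and the
other on the injector, and it vanishes elsewhere. Given a profile $f_0$ and a
faceted set $\Gamma$, we consider the space
\[
\mathcal F=\mathcal F(f_0,\Gamma)=\Big\{f_0+\psi:\ \psi\in C^\infty(\partial\Omega),\
\operatorname{supp}\psi\subset\overline\Gamma,\ \int_{\partial\Omega}\psi=0\Big\}
\]
with the $C^\infty$ topology. A property is \emph{generic} if it holds on a
countable intersection of dense open sets; such an intersection is dense. If
$f_0$ is as in \cite{FMA} and does not vanish on $\overline\Gamma$, then all
$f\in\mathcal F$ near $f_0$ are of the same type, up to a normalizing constant.

With $N$ pumps of profiles $f^1,\dots,f^N$, the control is the vector of flow
rates $g=(g^1,\dots,g^N)\in C_c^\infty(0,T)^N$. Its cost is, as in \cite{FMA},
\[
J(g)=\frac12\int_0^T\big(|g|^2+|g'|^2\big)\,dt .
\]
As in the continuous problem of \cite{FMA}, no sign is imposed on $g$.

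\subsection{The hydrodynamic model}

Let $\nu>0$, $\nu_{tur}\ge0$, $e(v)=\frac12(\nabla v+\nabla v^t)$ and
$|e|=(e:e)^{1/2}$. The velocity solves
\begin{equation}\label{eq:state}
\left\{\begin{array}{ll}
\partial_tv-\nu\Delta v+\nabla p=\mathcal N(v),\quad \dv v=0&\text{in }\Omega\times(0,T),\\[2pt]
v=\sum_{k=1}^N g^k(t)f^k\,n&\text{on }\partial\Omega\times(0,T),\\[2pt]
v(0)=0&\text{in }\Omega,
\end{array}\right.
\end{equation}
where $\mathcal N(v)=\dv\big(2\nu_{tur}|e(v)|e(v)-v\otimes v\big)$. By a
solution we mean one in
\[
\E_T=W^{1,6}(0,T;L^6(\Omega))\cap L^6(0,T;W^{2,6}(\Omega)).
\]
This space embeds in $C([0,T];C^1(\overline\Omega))$, with a constant
independent of $T\ge1$. Solutions are unique: by monotonicity of $e\mapsto|e|e$,
the difference $r$ of two of them satisfies
$\frac{d}{dt}\|r\|_{L^2}^2\le C\|r\|_{L^2}^2$. We write $\mathbb P$ for the
Leray projector and $\mathcal A=-\nu\mathbb P\Delta$ for the Dirichlet Stokes
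operator.

A \emph{Stokes field} is a divergence-free field $H$ such that $\Delta H$ is a
gradient. Stokes fields are real-analytic. For boundary data $b$ with zero
flux, $\mathcal S[b]$ denotes the Stokes field in $\Omega$ with trace $b$.
Given a profile $f$, let $\Phi_f$ be harmonic with $\partial_n\Phi_f=f$, and
let $w_f$ be its tangential gradient on $\partial\Omega$. The two fields that
govern our analysis are
\begin{equation}\label{eq:SM}
S_f=\mathcal S[f\,n],\qquad M_f=\mathcal S\big[\,|w_f|\,w_f\big].
\end{equation}

We will also use the adjoint problem. For a vector distribution $F$ supported
at finitely many points of $\Omega$, let
\begin{equation}\label{eq:adj}
-\Delta z+\nabla q=F,\quad \dv z=0\ \text{ in }\Omega,\qquad z=0\ \text{ on }\partial\Omega,
\qquad \tau=\partial_nz .
\end{equation}
The pair $(z,q)$ is the convolution of $F$ with the fundamental solution, plus
a pair that is smooth in $\overline\Omega$. Since $\dv z=0$, the field $\tau$
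is tangent to $\partial\Omega$. Green's formula gives
\begin{equation}\label{eq:green}
\langle F,\mathcal S[b]\rangle=\int_{\partial\Omega}(q\,n-\tau)\cdot b .
\end{equation}
In particular, $\mathcal S$ is continuous from the uniform norm on
$\partial\Omega$ to $C^\infty(\Omega)$.

\subsection{The objective}

An \emph{incompressible motion} is the flow $(\Psi_s)_{0\le s\le1}$, with
$\Psi_0=\mathrm{id}$, of a smooth field on $[0,1]\times\overline\Omega$ that is
divergence-free and tangent to $\partial\Omega$.

\begin{definition}[Tracking]
Let $K\subset\Omega$ be compact, let $\Psi:[0,1]\times K\to\Omega$ be
continuous, and let $\delta>0$. A control $g$ on $(0,T)$ \emph{tracks $\Psi$ on
$K$ with accuracy $\delta$} if \eqref{eq:state} has a solution $v$, the
trajectories $\mathcal X(t,x)$ of $v$ with $\mathcal X(0,x)=x\in K$ stay in
$\Omega$, and
\[
|\mathcal X(t,x)-\Psi_{t/T}(x)|\le\delta\qquad\text{for all }t\in[0,T],\ x\in K .
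\]
\end{definition}

The tracked water never enters the pipes, so no model for them is needed.

\section{Mathematical analysis of the state equations}\label{s:state}

The aim of this section is to show that one pump can imitate any
time-dependent combination of $S_f$ and $M_f$. We begin with two perturbation
lemmas. Brackets $\langle\cdot\rangle$ around a periodic function denote its
mean over a period.

\begin{lemma}\label{l:stab}
There are $\eta_0,C>0$, independent of $T\ge1$, with the following property.
Let $v_a\in\E_T$ be divergence-free, set
$R=\mathbb P(\partial_tv_a-\nu\Delta v_a-\mathcal N(v_a))$, and assume
$\|v_a\|_{\E_T}+\|R\|_{L^6(\Omega\times(0,T))}\le\eta_0$. Then the equations in
\eqref{eq:state} have a solution $v$ with the same initial and boundary values
as $v_a$, and $\|v-v_a\|_{\E_T}\le C\|R\|_{L^6}$.
\end{lemma}

\begin{proof}
The derivative of $e\mapsto|e|e$ is Lipschitz and vanishes at $0$. With the
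embedding of $\E_T$, this gives
\begin{equation}\label{eq:quad}
\|\mathcal N(v)-\mathcal N(\tilde v)\|_{L^6(\Omega\times(0,T))}
\le C\big(\|v\|_{\E_T}+\|\tilde v\|_{\E_T}\big)\|v-\tilde v\|_{\E_T}.
\end{equation}
The operator $\mathcal A$ is invertible and has maximal $L^6$ regularity on
$(0,\infty)$ \cite{GS}. Hence the contraction principle solves
$\partial_tr+\mathcal Ar=\mathbb P(\mathcal N(v_a+r)-\mathcal N(v_a))-R$,
$r(0)=0$, in a ball of $\E_T$ of radius $C\|R\|_{L^6}$. Take $v=v_a+r$.
\end{proof}

\begin{lemma}\label{l:avg}
Let $V(s,t,x)$ and $G(s,t,x)$ be fields on $[0,1]\times\R\times\Omega$ with a
common period in $t$. Assume that $V$ is smooth with $\langle V\rangle=0$, and
that $G$ and $\nabla_xG$ are continuous. Let $\Xi$ be the primitive of $V$ in
$t$ with zero mean, and let $\rho_\eps\to0$ locally uniformly. Then, as
$\eps\to0$, the solutions of
\[
x'=\eps^{-1}V(s,s/\eps^2,x)+G(s,s/\eps^2,x)+\rho_\eps(s,x)
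\]
converge to those of $x'=\langle G+(\Xi\cdot\nabla)V\rangle$. The convergence
is uniform for $s\in[0,1]$ and initial points in a compact set $K$, provided
the limit trajectories from $K$ stay in $\Omega$.
\end{lemma}

\begin{proof}
While $x$ stays in a compact neighborhood of the limit trajectories,
$y=x-\eps\,\Xi(s,s/\eps^2,x)$ solves
$y'=(G-(V\cdot\nabla)\Xi)(s,s/\eps^2,y)+o(1)$. Moreover,
$(V\cdot\nabla)\Xi+(\Xi\cdot\nabla)V=\partial_t((\Xi\cdot\nabla)\Xi)$ has zero
mean. The first-order averaging theorem \cite{SVM} and Gronwall's lemma give
the result.
\end{proof}

Now consider one pump, and drop the index $f$ from $\Phi_f,w_f,S_f,M_f$. We use
the waveform
\[
\gamma(\theta)=\cos\theta+\sigma\cos(2\theta+\pi/4),
\]
where $\sigma>0$ is a small absolute constant, fixed in Lemma~\ref{l:layer}.
For $\omega>0$, let $V$ be the smooth $2\pi/\omega$-periodic solution of
\[
\partial_tV-\nu\Delta V+\nabla\pi=0,\qquad \dv V=0,\qquad
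V|_{\partial\Omega}=\gamma(\omega t)f\,n .
\]
It has zero mean. With $\Xi$ its zero-mean primitive in time, define
\[
D_\omega=2\nu_{tur}\,\mathcal A^{-1}\mathbb P\dv\langle|e(V)|e(V)\rangle,\qquad
U_\omega=\langle(\Xi\cdot\nabla)V\rangle-\mathcal A^{-1}\mathbb P\dv\langle V\otimes V\rangle .
\]

\begin{lemma}\label{l:mean}
Let $a,b\in C_c^\infty(0,1)$, $T=\eps^{-2}$ and
\begin{equation}\label{eq:control}
g(t)=\eps\,b(\eps^2t)\,\gamma(\omega t)+\eps^2a(\eps^2t).
\end{equation}
Suppose that the flow $\Psi$ of $aS+|b|b\,D_\omega+b^2U_\omega$ keeps the
compact set $K$ in $\Omega$ for $0\le s\le1$. Then, for every $\delta>0$ and
all small $\eps$, the control $g$ tracks $\Psi$ on $K$ with accuracy $\delta$.
\end{lemma}

\begin{proof}
Let $V_1,V_2$ be the periodic solutions of
\[
\partial_tV_1+\mathcal AV_1=2\nu_{tur}\mathbb P\dv(|e(V)|e(V)),\qquad
\partial_tV_2+\mathcal AV_2=-\mathbb P\dv(V\otimes V).
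\]
They belong to $\E_T$ for every $T$. Set $G=aS+|b|b\,V_1+b^2V_2$ and
$v_a=\eps bV+\eps^2G$, with $a,b$ evaluated at $s=\eps^2t$. Then $v_a$ has the
initial and boundary values required in \eqref{eq:state}, and its residual is
\[
R=\mathbb P\big(\eps^3b'V+\eps^4\partial_sG+\mathcal N(\eps bV)-\mathcal N(v_a)\big).
\]
Since $T^{1/6}=\eps^{-1/3}$, we have $\|\eps bV\|_{\E_T}=O(\eps^{2/3})$ and
$\|\eps^2G\|_{\E_T}=O(\eps^{5/3})$. So $\|R\|_{L^6}=O(\eps^{7/3})$ by
\eqref{eq:quad}, and Lemma~\ref{l:stab} gives a solution with
$v=v_a+O(\eps^{7/3})$ uniformly. In the time $s$, its trajectories solve
$x'=\eps^{-1}bV+G+O(\eps^{1/3})$, and Lemma~\ref{l:avg} applies.
\end{proof}

The coefficient of $U_\omega$ cannot change sign. The next lemma shows that
this term is negligible at high frequency.

\begin{lemma}[The reversible current]\label{l:layer}
Let $h=\sqrt{\nu/\omega}$. There is an absolute constant $m>0$ such that, as
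$\omega\to\infty$,
\[
hD_\omega\to-\frac{m\,\nu_{tur}}{\sqrt2\,\nu}\,M,\qquad hU_\omega\to0,
\]
uniformly on compact subsets of $\Omega$.
\end{lemma}

\begin{proof}
Let $\kappa=e^{i\pi/4}$, and let $W_h$ be the divergence-free solution of
$(ih^{-2}-\Delta)W_h+\nabla\pi=0$ with trace $fn$. Then
\[
V=\operatorname{Re}\big(e^{i\omega t}W_h+\sigma\kappa\,e^{2i\omega t}W_{h/\sqrt2}\big).
\]
Let $d$ be the distance to $\partial\Omega$. Extend $w$ to a smooth field
orthogonal to $\nabla d$ and supported in a thin collar. The field
\[
Z_h=\frac h\kappa\curl\big((e^{-\kappa d/h}-1)\,\nabla d\times w\big)
=e^{-\kappa d/h}w+\frac h\kappa(e^{-\kappa d/h}-1)\curl(\nabla d\times w)
\]
is divergence-free and equals $w$ on $\partial\Omega$. Because $\kappa^2=i$, it
satisfies $(ih^{-2}-\Delta)Z_h=O(h^{-1})$ uniformly. Thus
$r=W_h-\nabla\Phi+Z_h$ is divergence-free, vanishes on $\partial\Omega$, and
solves $(ih^{-2}-\Delta)r+\nabla\tilde\pi=O(h^{-1})$. Testing with $\bar r$ and
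taking real and imaginary parts gives
\[
h^{-2}\|r\|_{L^2}^2+\|\nabla r\|_{L^2}^2\le Ch^{-1}\|r\|_{L^2}.
\]
So $r$ is bounded in $H^1(\Omega)$.

Consequently $W_h$ is bounded in $L^2(\Omega)$ and in $H^1_{loc}(\Omega)$. Its
curl solves $(ih^{-2}-\Delta)\zeta=0$, an equation for which Caccioppoli's
inequality holds uniformly in $h$. Iterating that inequality shows that $W_h$
is bounded in $C^\infty(\Omega)$.

With $\odot$ denoting the symmetrized tensor product, we have also obtained
\[
e(V)=h^{-1}\eta(\omega t,d/h)\;w\odot\nabla d+O_{L^2}(1),
\]
where, for $\vartheta=\theta+\pi/4-y/\sqrt2$,
\[
\eta(\theta,y)=e^{-y/\sqrt2}\cos\vartheta+\sqrt2\,\sigma\,e^{-y}\cos\big(2\vartheta+(\sqrt2-1)y\big).
\]
The main term has $L^2$ norm $O(h^{-1/2})$, and
$|w\odot\nabla d|=|w|/\sqrt2$. Hence $h\langle|e(V)|e(V)\rangle$ is bounded in
$L^1(\Omega)$, is $O(h)$ on compact sets, and converges as a measure on
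$\overline\Omega$ to the boundary measure with density
\[
-\frac m{\sqrt2}\,|w|\,w\odot n,\qquad m=\int_0^\infty\langle|\eta|\eta\rangle\,dy .
\]
For $\sigma=0$ we have $m=0$. Since
$\langle|\cos\vartheta|e^{2i\vartheta}\rangle=2/(3\pi)$,
\[
\frac{dm}{d\sigma}\Big|_{\sigma=0}
=\frac{4\sqrt2}{3\pi}\int_0^\infty e^{-(1+1/\sqrt2)y}\cos\big((\sqrt2-1)y\big)\,dy>0 .
\]
We fix $\sigma>0$ so small that $m>0$.

Finally, take $F=c\,\delta_x$ in \eqref{eq:adj}, with $c\in\R^3$. For a
Lipschitz tensor $\Sigma$,
\[
\nu\,c\cdot(\mathcal A^{-1}\mathbb P\dv\Sigma)(x)=-\int_\Omega\Sigma:\nabla z .
\]
Here $\nabla z$ is integrable near $x$ and smooth elsewhere in
$\overline\Omega$, uniformly for $x$ in compact sets, and
$\nabla z=\tau\otimes n$ on $\partial\Omega$. By \eqref{eq:green},
\[
\nu\,c\cdot hD_\omega(x)\to\frac{m\,\nu_{tur}}{\sqrt2}\int_{\partial\Omega}|w|\,w\cdot\tau
=-\frac{m\,\nu_{tur}}{\sqrt2}\,c\cdot M(x).
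\]
The tensor $\langle V\otimes V\rangle$ is bounded in
$L^1(\Omega)\cap L^\infty_{loc}(\Omega)$, and $\Xi=O(\omega^{-1})$ locally. So
the same formula shows that $U_\omega$ is locally bounded.
\end{proof}

\begin{proposition}[The effective system]\label{p:eff}
Consider one of the following cases:
\begin{itemize}
\item[(i)] $N=1$, $\nu_{tur}>0$ and $(X_1,X_2)=(S_f,M_f)$;
\item[(ii)] $N=2$, $\nu_{tur}\ge0$ and $(X_1,X_2)=(S_{f^1},S_{f^2})$.
\end{itemize}
Let $\alpha_1,\alpha_2\in C([0,1])$, and suppose that the flow $\Psi$ of
$\alpha_1X_1+\alpha_2X_2$ keeps the compact set $K$ in $\Omega$. Then for every
$\delta>0$ some control tracks $\Psi$ on $K$ with accuracy $\delta$. It can be
chosen with $\|g\|_{C^1}+\|g\|_{L^2}\le\delta$ in case (i), and with
$J(g)\le\delta$ in case (ii).
\end{proposition}

\begin{proof}
(i) Let $c_0=-m\nu_{tur}/(\sqrt2\nu)\ne0$. Choose $a,b_0\in C_c^\infty(0,1)$
such that $(a,c_0|b_0|b_0)$ is close to $(\alpha_1,\alpha_2)$ in $L^1(0,1)$,
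and put $b=\sqrt h\,b_0$. By Lemma~\ref{l:layer} and Gronwall's lemma, the flow
of $aS+|b|bD_\omega+b^2U_\omega$ is uniformly close to $\Psi$ on
$[0,1]\times K$ when $\omega$ is large. Fix such an $\omega$, and apply
Lemma~\ref{l:mean} with $\eps$ small. The control \eqref{eq:control} satisfies
\[
\|g\|_{L^2}\le C\sqrt h\,\|b_0\|_{L^2}+\eps\|a\|_{L^2},
\]
and $\|g\|_{C^1}=O(\eps)$ for fixed $\omega$. Both norms are therefore small.

(ii) Choose $a_k\in C_c^\infty(0,1)$ close to $\alpha_k$ in $L^1$, and let
$g^k(t)=\eps^2a_k(\eps^2t)$ with $T=\eps^{-2}$. The residual of
$v_a=g^1X_1+g^2X_2$ has norm $O(\eps^{11/3})$. By Lemma~\ref{l:stab}, the
trajectories solve $x'=a_1X_1+a_2X_2+O(\eps^{5/3})$ in the time $s=\eps^2t$.
Also $J(g)=O(\eps^2)$.
\end{proof}

\section{Mathematical analysis of the Lie algebra of the pumps}\label{s:lie}

We write $\ad X\,(Y)=[X,Y]=(X\cdot\nabla)Y-(Y\cdot\nabla)X$. For
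divergence-free fields, $[X,Y]=\curl(Y\times X)$. The Taylor polynomial of
degree $k$ of $X$ at $x$ is denoted by $j_x^kX$.

For $j\ge-1$, let $L_j$ be the space of divergence-free polynomial fields that
are homogeneous of degree $j+1$. We call $j$ their \emph{weight}. Then
$[L_i,L_j]\subset L_{i+j}$, with $L_{-2}=0$, and the dimensions of
$L_{-1},L_0,L_1$ are $3,8,15$. For a Lie algebra $\g$ of divergence-free fields
on $\Omega$ we consider two rank conditions:
\begin{itemize}
\item[(R1)] $\{j_x^2X:X\in\g\}=L_{-1}\oplus L_0\oplus L_1$ for every $x\in\Omega$;
\item[(R2)] $\{(X(x),X(y)):X\in\g\}=\R^6$ for all $x\ne y$ in $\Omega$.
\end{itemize}
We first show that they imply density, and then that they hold for generic
pumps.

\subsection{An auxiliary density criterion}

Our fields cross the boundary at the openings, so we need a criterion that does
not require complete flows. We include a proof, without claiming priority for
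the criterion itself. The use of alternating Lie polynomials to produce
multiplication by Wronskians goes back to Razmyslov \cite{Ra}.

\begin{lemma}\label{l:dense}
Let $\g$ be a Lie algebra of real-analytic divergence-free fields on $\Omega$
satisfying (R1) and (R2). Then every divergence-free field
$U\in C^\infty(\overline\Omega)$ tangent to $\partial\Omega$ is a locally
uniform limit of elements of $\g$.
\end{lemma}

\begin{proof}
\emph{Step 1: reductions.} Each $L_j$ is an irreducible module over
$L_0\simeq\mathfrak{sl}_3$ \cite[\S13.2]{FH}. For $j\ge0$, the submodule
$[L_1,L_j]$ of $L_{j+1}$ contains
\[
[x_1^2e_1-2x_1x_2e_2,\;x_1^{j+1}e_3]=(j+1)x_1^{j+2}e_3,
\]
so it equals $L_{j+1}$. By (R1) and induction, $\g$ realizes every
divergence-free Taylor polynomial, of every degree, at every point.

By the Hahn--Banach theorem, we must show that a compactly supported vector
measure $\beta$ that annihilates $\g$ also annihilates $U$. Choose
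$X_1,\dots,X_l\in\g$ that span $\R^3$ near $\operatorname{supp}\beta$. For
small $t\in\R^l$, let $\varphi_t$ be the time-one flow of $\sum t_iX_i$ near
that support. For $Y\in\g$, the function
$s\mapsto\langle\beta,\varphi_{st}^*Y\rangle$ is analytic on $[0,1]$ and has
zero Taylor series at $0$, so it vanishes. Thus, for a mollifier $\rho$, the
functional
\[
Y\mapsto\int\rho(t)\,\langle\beta,\varphi_t^*Y\rangle\,dt
\]
annihilates $\g$. It has a smooth compactly supported density, because
$t\mapsto\varphi_t(x)$ is a submersion, and it tends weakly to $\beta$ as
$\rho$ concentrates. So we may assume $\beta\in C_c^\infty(\Omega)$.

It now suffices to prove $\curl\beta=0$, since then $\beta$ is a gradient in
$\R^3$ and $\int_\Omega\beta\cdot U=0$. Fix a point of $\Omega$, which we take
as the origin. Let $K\subset\Omega$ be a compact neighborhood of
$\{0\}\cup\operatorname{supp}\beta$.

\emph{Step 2: an operator that does not lower the weight.} For 38 fields
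$A_1,\dots,A_8$, $Q_1,\dots,Q_{15}$, $E_1,\dots,E_{15}$ in $\g$, consider the
operator
\[
\ad A_1\otimes\dots\otimes\ad A_8\otimes(\ad E_1\ad Q_1)\otimes\dots\otimes(\ad E_{15}\ad Q_{15})
\]
on $\g^{\otimes23}$. Let $\Theta$ be its alternating sum over the permutations
of the 26 arguments $E_1,E_2,E_3$, $A_1,\dots,A_8$, $Q_1,\dots,Q_{15}$, and
over the permutations of each of the four triples
$(E_4,E_5,E_6),\dots,(E_{13},E_{14},E_{15})$.

Expand all fields in Taylor series at a point $x$. A term with homogeneous
arguments vanishes unless the arguments in each alternated set are linearly
independent. The set of 26 then has total weight at least $-3+0+15=12$, and
each triple has total weight at least $-3$. So $\Theta$ does not lower the
total weight of a tensor, and its weight-preserving part at $x$ is
\[
F(x)\,\Theta_0,\qquad
F(x)=\det\big(j_x^2E_1,\dots,j_x^2Q_{15}\big)\prod_{b=1}^4\det(E_{3b+1},E_{3b+2},E_{3b+3})(x).
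\]
The first determinant is that of the 26 jets. The constant operator $\Theta_0$
is obtained by taking as $A_i$ and $Q_i$ bases of $L_0$ and $L_1$, and
$(e_1,e_2,e_3)$ as each of the five triples of $E_i$.

We claim that $\Theta_0\ne0$ on the lowest-weight space
$\mathcal V=L_{-1}^{\otimes23}$. A factor of negative weight kills $L_{-1}$, so
in a nonzero term all 23 factors have weight zero. The first eight factors then
contain the basis of $L_0$. Each of the others is $\ad e_i\ad Q_j$, in this
order, and acts on $L_{-1}$ as the matrix $-\partial_i\nabla Q_j$. Hence
$\Theta_0|_{\mathcal V}=\pm\Theta'\otimes\Theta''$, where $\Theta'\ne0$ is the
alternating tensor product of a basis of $\mathfrak{sl}_3$. Let
$H_1,\dots,H_5$ be a basis of the traceless symmetric matrices. Pairing
$\Theta''$ with $\bigotimes_bH_b^{\otimes3}$ gives
\[
\pm6^5\det\big(H_b:\partial_i\nabla Q_j\big)_{(b,i),\,j}.
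\]
This $15\times15$ determinant is not zero. Indeed, if $Q\in L_1$ satisfies
$H_b:\partial_i\nabla Q=0$ for all $b,i$, then $e(Q)=0$, so $Q$ is affine and
hence zero. The claim follows.

The operator $\Theta_0|_{\mathcal V}$ commutes with $SL_3(\R)$, because the
determinants in $F$ are invariant. By Schur--Weyl duality, this operator and
its transpose are real linear combinations of permutations of the 23 factors.
Such permutations act on $\g^{\otimes23}$ and preserve weights. We compose
every $\Theta$ with the combination that gives the transpose, and multiply by a
constant. Keeping the same notation, we then have
\[
\Theta_0\,\xi_0=\xi_0\qquad\text{for some }\xi_0\in\mathcal V\setminus\{0\}.
\]

\emph{Step 3: return to $\g$.} Let $\xi_0$ have a nonzero coefficient on
$e_{j_1}\otimes\dots\otimes e_{j_{23}}$. For each $i$, choose
$l_i\notin\{1,j_i\}$. Take $C_i,C_i',Y_*\in\g$ whose Taylor polynomials of
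degree 69 at $0$ are $x_{l_i}e_1$, $x_{j_i}e_{l_i}$ and $x_1^{23}e_3$,
respectively. Define $\Lambda:\g^{\otimes23}\to\g$ by
\[
\Lambda(Y_1\otimes\dots\otimes Y_{23})
=\ad[C_1,[C_1',Y_1]]\cdots\ad[C_{23},[C_{23}',Y_{23}]]\;Y_* .
\]
Let $\mathcal Q$ be the finite-dimensional quotient of
$(\bigoplus_jL_j)^{\otimes23}$ by the tensors of total polynomial degree
greater than 69. For $\xi\in\g^{\otimes23}$, let $j_x\xi\in\mathcal Q$ be its
Taylor expansion at $x$. Since $\Lambda$ contains 69 brackets and $\Theta$ does
not lower the weight,
\[
(\Lambda\xi)(x)=\lambda(x)\,j_x\xi,\qquad j_x(\Theta\xi)=\Theta(x)\,j_x\xi,
\]
with smooth matrix functions $\lambda(x)$ and $\Theta(x)$. The matrix
$\Theta(x)$ is block triangular with diagonal part $F(x)\Theta_0$. By counting
weights, $\lambda(0)$ depends only on the component in $\mathcal V$. Moreover,
$\lambda(0)\xi_0$ equals $23!\,e_3$ times the chosen coefficient, so it is not
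zero.

\emph{Step 4: a peak at the origin.} Let $\Sigma\subset\mathbb C$ be the
spectrum of $\Theta_0$ on $\mathcal Q$. There are operators
$\Theta_1,\dots,\Theta_r$ of the above type whose functions
$\mathbf F=(F_1,\dots,F_r)$ satisfy
\begin{gather*}
\mathbf F(0)\ne0,\qquad d\mathbf F(0)\text{ is injective},\\
c\,\mathbf F(x)\ne\mathbf F(0)\quad\text{for }(c,x)\in(\Sigma\times K)\setminus\{(1,0)\}.
\end{gather*}
Indeed, (R1) gives $F_1(0)\ne0$. Changing only $E_{15}$, we obtain
$F_2,F_3,F_4$ that vanish at $0$ and have independent differentials there. This
settles the points $x$ near $0$. For any other $x$, (R2) lets us choose
$E_{15}$ so that $F(x)=0\ne F(0)$. Finitely many choices suffice by
compactness.

Put $\mathsf q(z)=\sum z_i^2$ for $z\in\mathbb C^r$, $z_0=\mathbf F(0)$ and
$\zeta_0=\mathsf q(z_0)>0$. The values $\mathsf q(c\mathbf F(x))$ lie in a
finite union $\mathsf S$ of segments issuing from $0\in\mathbb C$. They can
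equal $\zeta_0$ only for real $c$. The function
$(\bar\zeta-\zeta_0)/(\zeta-\zeta_0)$ extends continuously to $\mathsf S$,
since $\mathsf S$ is real near $\zeta_0$. By Lavrentiev's theorem, some
polynomial $R_1$ approximates it within $1/2$ on $\mathsf S$. For small
$\epsilon>0$, the polynomial $R(\zeta)=1-\epsilon(\zeta-\zeta_0)^2R_1(\zeta)$
then satisfies $|R|\le1-\frac\epsilon2|\zeta-\zeta_0|^2$ on $\mathsf S$. Set
\[
P(z)=R(\mathsf q(z))^{\ell}\,\big(1-\epsilon\,\mathsf q(z-z_0)\big),
\]
with $\epsilon$ small and then $\ell$ large. Then $P(z_0)=1$, $dP(z_0)=0$, and
\[
|P(c\mathbf F(x))|<1\quad\text{for }(c,x)\ne(1,0),\qquad
|P(\mathbf F(x))|\le1-\epsilon|\mathbf F(x)-z_0|^2 .
\]

Let $\mathcal T=P(\Theta_1,\dots,\Theta_r)$, with the factors in any fixed
order. The eigenvalues of $\mathcal T(x)$ are the numbers $P(c\mathbf F(x))$,
$c\in\Sigma$. Take $\xi\in\g^{\otimes23}$ such that the component of $j_0\xi$
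in $\mathcal V$ is $\xi_0$, and set
\[
Y_k=\Lambda(\mathcal T^k\xi)\in\g\otimes\mathbb C,\qquad
Y_k(x)=\lambda(x)\,\mathcal T(x)^k\,j_x\xi .
\]
Then $Y_k(0)=\lambda(0)\xi_0\ne0$ for all $k$. On $K$ minus a small ball around
$0$, the fields $Y_k$ decay exponentially in $k$. In that ball the eigenvalue
$P(\mathbf F(x))=e^{-\phi(x)}$ is separated from the others, and its spectral
projector is smooth. Hence, up to an exponentially small error,
\[
Y_k(x)=e^{-k\phi(x)}\sum_{j=0}^{D}k^jy_j(x),
\]
with smooth $y_j$ and $D=\dim\mathcal Q$. Here $\phi=\phi_2+O(|x|^3)$, where
$\phi_2$ is a quadratic form with positive definite real part.

\emph{Step 5: conclusion.} By Laplace's method, for smooth $\beta'$ supported
in $K$,
\[
\int\beta'\cdot Y_k\sim\sum_{j\ge0}k^{D-(3+j)/2}\,\mathcal D_j\beta',
\]
where the $\mathcal D_j$ are distributions supported at $0$. They are not all
zero. Indeed,
\[
Y_k(y/\sqrt k)\sim e^{-\phi_2(y)}\sum_{j\ge0}k^{D-j/2}\pi_j(y)
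\]
with polynomial fields $\pi_j$. These do not all vanish, because $Y_k(0)$ is a
nonzero constant. If $\pi_j\ne0$, then some moment of $\pi_je^{-\phi_2}$ is
nonzero, and we may take $\beta'$ equal to the corresponding monomial field
near $0$.

So there is a nonzero distribution $\mathcal D$, supported at $0$, that
vanishes on all smooth annihilators of $\g$ supported in $K$. These include the
gradients of test functions supported in $K$. With $Z=\curl\beta$, they also
include $Z\times X$ for $X\in\g$, because
$\int(Z\times X)\cdot Y=\int\beta\cdot[Y,X]=0$ for $Y\in\g$.

Suppose $Z(0)\ne0$. The map $Z(0)\cdot\nabla:L_{j+1}\to L_j$ is onto, as one
sees by integrating a vector potential along $Z(0)$. Given any smooth $\beta'$,
we can therefore solve $[X,Z]=\curl\beta'$ at $0$ degree by degree, to any
finite order, with $X\in\g$. Since $\curl(Z\times X)=[X,Z]$, the field
$\beta'-Z\times X$ agrees with a gradient to high order at $0$. Hence
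$\mathcal D\beta'=0$ for all $\beta'$, a contradiction. Thus $Z(0)=0$, and the
origin was an arbitrary point of $\Omega$.
\end{proof}

\subsection{Generic profiles}

The difficulty with one pump is that $S_f$ and $M_f$ come from the same scalar
function $f$. We show that their Taylor polynomials can nevertheless be varied
independently.

\begin{lemma}[Unique continuation from a faceted set]\label{l:uc}
In \eqref{eq:adj}, assume that $q$ is constant on a faceted set $\Gamma$, or
that $\tau=0$ on $\Gamma$. Then $z=0$ outside $\operatorname{supp}F$, and $F$
vanishes on every Stokes field defined near $\operatorname{supp}F$.
\end{lemma}

\begin{proof}
We work in the connected set $\Omega\setminus\operatorname{supp}F$.

In the first case, normalize $q=0$ on $\Gamma$, and take as origin the common
point of the planes of the three discs. The function $n_i\cdot(z-\frac12q\,x)$
is harmonic and has zero Cauchy data on $\Gamma_i$. Therefore
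$z=\frac12q\,x$. It follows that $q=0$ on $\partial\Omega$ and, since
$\dv z=0$, that $x\cdot\nabla q+3q=0$. Near a boundary point farthest from the
origin we have $x\cdot n\ne0$, so $\partial_nq=0$ there. As $q$ is harmonic,
$q=0$ and $z=0$.

In the second case, $\zeta=\curl z$ is harmonic, divergence-free and zero on
$\Gamma$. So $n_i\cdot\zeta$ has zero Cauchy data on $\Gamma_i$, and
$\zeta=0$. Then $z$ is harmonic with zero Cauchy data on $\Gamma$. Thus $z=0$,
and $q$ is a constant, which we normalize to zero.

In both cases $(z,q)$ is supported in $\operatorname{supp}F$. If $\dv H=0$ and
$\Delta H=\nabla\pi$ near this set, then
$\langle F,H\rangle=-\langle z,\nabla\pi\rangle-\langle q,\dv H\rangle=0$.
\end{proof}

Let $B(w)=|w|I+w\otimes w/|w|$, with $B(0)=0$, be the derivative of
$w\mapsto|w|w$. We denote the surface divergence by $\dv_\partial$.

\begin{lemma}\label{l:nonan}
A generic $f\in\mathcal F$ has the following property. If $\tau$ is a
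real-analytic tangent field on one of the discs $\Gamma_i$ and
$\dv_\partial(B(w_f)\tau)$ is real-analytic there, then $\tau=0$.
\end{lemma}

\begin{proof}
Fix $x_0\in\Gamma$, and use Cartesian coordinates $y$ on its disc, centered at
$x_0$. Let $\mathcal L$ be the Dirichlet-to-Neumann map of the Laplacian, a
pseudodifferential operator of order one. Let $0\le\chi\in C_c^\infty(\Gamma)$
equal $1$ near $x_0$. For $j\ge1$ and $\theta\in C_c^\infty(\R^2)$, put
\[
\theta_h=h^{j-1/2}\theta(y/h),\qquad \psi_h=\chi\,(\mathcal L\theta_h-c_h),
\]
where the constant $c_h$ makes the mean of $\psi_h$ zero. As $h\to0$,
pseudolocality gives $\psi_h-\mathcal L\theta_h\to0$ in
$C^\infty(\partial\Omega)$. Hence
\begin{equation}\label{eq:local}
w_{f+\psi_h}=w_f+\nabla\theta_h+o(1)\quad\text{in }C^\infty(\partial\Omega).
\end{equation}
Taking $j=1$ and $\theta=y_1$ near $0$, we see that the affine map
$f\mapsto w_f(x_0)$ is not constant on $\mathcal F$. So $w_f(x_0)\ne0$ on a
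dense open set.

For $l\in\mathbb N$, let $\mathcal B(x_0,l)$ be the set of $f$ with
$|w_f(x_0)|\ge1/l$ for which there is a formal power series $\tau$ at $x_0$
with the following two properties: $|\tau(x_0)|=1$, and for each $k$ the Taylor
coefficients of degree $k$ of $\tau$ and of $\dv_\partial(B(w_f)\tau)$ are
bounded by $l^{k+1}$. This set is closed, by a diagonal argument.

To see that it has empty interior, take $f$ in it and orient the $y_1$ axis
along $w_f(x_0)$. The terms of $\dv_\partial(B(\nabla\Phi)\tau)$ of second
order in $\Phi$, with coefficients frozen at $x_0$, are
\[
\tau_1(2\partial_1^2+\partial_2^2)\Phi+2\tau_2\,\partial_1\partial_2\Phi .
\]
Let $j\ge3$, and choose $\theta=y_1^j+(y_1+y_2)^j$ near $0$. By
\eqref{eq:local}, the Taylor term of degree $j-2$ of
$\dv_\partial(B(w_{f+\psi_h})\tau)$ is
\[
h^{-1/2}j(j-1)\Big(2\tau_1(x_0)\,y_1^{j-2}+(3\tau_1+2\tau_2)(x_0)\,(y_1+y_2)^{j-2}\Big)+o(h^{-1/2}),
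\]
uniformly over the series $\tau$ whose coefficients obey the above bounds. For
$|\tau(x_0)|=1$ this tends to infinity uniformly. So
$f+\psi_h\notin\mathcal B(x_0,l)$ for small $h$. On the other hand,
$\theta_h\to0$ in $C^{j-1,1/4}$, so $\psi_h\to0$ in $C^{j-2}$. Since $j$ is
arbitrary, $f$ is not an interior point.

Now let $x_0$ run through a countable dense subset of $\Gamma$. A generic $f$
has $w_f(x_0)\ne0$ at all these points and belongs to none of the sets
$\mathcal B(x_0,l)$. A nonzero $\tau$ as in the statement would be nonzero at
some $x_0$, and after normalization it would place $f$ in one of these sets.
\end{proof}

Let $\mathcal H_k$ be the space of polynomial Stokes fields of degree at most
$k$. It contains the Taylor polynomials of degree $k$ of all Stokes fields, and
$\mathcal H_2=L_{-1}\oplus L_0\oplus L_1$.

\begin{lemma}[Independence of the two fields]\label{l:indep}
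Let $f$ have the property in Lemma~\ref{l:nonan}. For all $x\ne y$ in $\Omega$
and all $k$, the differential at $f$ of the map
\[
\mathcal F\ni f\mapsto\big(j_x^kS_f,\ j_y^kS_f,\ j_x^kM_f,\ j_y^kM_f\big)\in\mathcal H_k^4
\]
is onto.
\end{lemma}

\begin{proof}
The map is $C^1$, by \eqref{eq:green} and because $w\mapsto|w|w$ is $C^1$ for
the uniform norm. A functional that vanishes on the range of its differential
is given by two distributions $F_1,F_2$ supported in $\{x,y\}$, acting on $S_f$
and $M_f$ respectively. Let $(z_i,q_i,\tau_i)$ be given by \eqref{eq:adj}. Then
\[
\int_{\partial\Omega}q_1\psi-\int_{\partial\Omega}\tau_2\cdot B(w_f)\,w_\psi=0
\]
for every smooth $\psi$ of zero mean supported in $\overline\Gamma$.

The function $\varrho=\dv_\partial(B(w_f)\tau_2)$ is bounded and has zero mean.
Let $\varphi$ be harmonic with $\partial_n\varphi=\varrho$. Then
\[
-\int_{\partial\Omega}\tau_2\cdot B(w_f)\,w_\psi
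=\int_{\partial\Omega}\varrho\,\Phi_\psi=\int_{\partial\Omega}\varphi\,\psi,
\]
so $q_1+\varphi$ is constant on $\Gamma$.

By analytic boundary regularity for elliptic systems \cite[Ch.~6]{Mo}, the
pairs $(z_i,q_i)$ are analytic up to the flat discs. Thus $\varphi$ has
analytic Dirichlet data on $\Gamma$, and $\varrho=\partial_n\varphi$ is
analytic on $\Gamma$. The property of $f$ gives $\tau_2=0$ on $\Gamma$. By
Lemma~\ref{l:uc}, $F_2$ vanishes on Stokes fields and $\tau_2=0$ on all of
$\partial\Omega$. Hence $\varphi$ is constant, and so is $q_1$ on $\Gamma$. By
Lemma~\ref{l:uc} again, $F_1$ vanishes on Stokes fields. The functional is
therefore zero on $\mathcal H_k^4$.
\end{proof}

\begin{proposition}[Generic rank conditions]\label{p:gen}
The Lie algebra generated by $X_1,X_2$ satisfies (R1) and (R2) in both of the
following cases:
\begin{itemize}
\item[(i)] $(X_1,X_2)=(S_f,M_f)$, for generic $f\in\mathcal F(f_0,\Gamma)$;
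\item[(ii)] $(X_1,X_2)=(S_{f^1},S_{f^2})$, for generic
$(f^1,f^2)\in\mathcal F(f_0^1,\Gamma^1)\times\mathcal F(f_0^2,\Gamma^2)$, where
$\Gamma^1,\Gamma^2$ are faceted sets.
\end{itemize}
\end{proposition}

\begin{proof}
We first note that for $c\in\R^3\setminus\{0\}$, the operator $c\cdot\nabla$
maps the homogeneous Stokes polynomials of degree $j+1$ onto those of degree
$j$. We may take $c=e_3$. Given $(H,\pi)$, let $(G,\rho)$ be polynomial
primitives in $x_3$. Then $\Delta G-\nabla\rho$ and $\dv G$ depend only on
$(x_1,x_2)$. Choose polynomials $G',\psi$ in these two variables with
$\Delta G'=\Delta G-\nabla\rho$ and $\Delta\psi=\dv(G-G')$. Then
$G-G'-\nabla\psi$ is a Stokes field with $x_3$-derivative $H$, and we take its
part of degree $j+1$.

Let $k=95$, and regard the $k$-jets of $X_1,X_2$ at $x$ and at $y$ as a point
of $\mathcal H_k^4$. For $t\in\{0,1,2\}$, put $X=X_1+tX_2$ and
\[
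Y_j=(\ad X)^{3j}X_2,\qquad 0\le j\le31 .
\]
For $i\le2$, the Taylor term of degree $i$ of $Y_j$ at $x$ is
$(X(x)\cdot\nabla)^{3j}$ applied to the term of degree $3j+i$ of $X_2$, plus
expressions that involve only $X$ and lower terms of $X_2$. By this triangular
structure and the previous paragraph, the map to
$(j_x^2Y_j,j_y^2Y_j)_{j}\in\mathcal H_2^{64}$ is a submersion on the open set
where $X(x)\ne0$ and $X(y)\ne0$.

The $26\times32$ matrices and the $6\times32$ matrices that do not have full
rank form finite unions of submanifolds of codimension at least 7. If
$(X_1,X_2)$ vanishes neither at $x$ nor at $y$, then one of the three values of
$t$ gives $X(x)\ne0\ne X(y)$. Therefore (R1) at $x$ and (R2) at $(x,y)$ can
fail in only two ways:
\begin{itemize}
\item[(a)] the jets lie in a fixed finite union of submanifolds of
$\mathcal H_k^4$ of codimension at least 7;
\item[(b)] $X_1$ and $X_2$ have a common zero at $x$ or at $y$.
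\end{itemize}

Let $\mathcal C$ be a compact set of pairs of distinct points. The profiles for
which the rank conditions hold on $\mathcal C$ form an open set. We show that
it is dense. For a dense set of profiles, the map from profiles to
$\mathcal H_k^4$ has a surjective differential for all $x\ne y$. In case (i)
this is Lemmas~\ref{l:nonan} and~\ref{l:indep}. In case (ii) it holds for every
pair of profiles, by \eqref{eq:green} and the first case of Lemma~\ref{l:uc}.

Start from such a profile. By compactness, there is a family of small
perturbations, parametrized by a ball in some $\R^l$, for which the
differential in the parameter is onto for all $(x,y)$ near $\mathcal C$. In the
space of pairs and parameters, case (a) occurs on a finite union of $C^1$
submanifolds of dimension at most $6+l-7$. In the space of single points and
parameters, common zeros form a $C^1$ submanifold of dimension $3+l-6$. The
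projections of these sets to $\R^l$ have measure zero, which proves density.
Exhausting the pairs of distinct points by countably many compact sets
completes the proof.
\end{proof}

\section{Mathematical analysis of the controllability problem}\label{s:main}

It remains to pass from brackets to trajectories. For this we use the classical
method of highly oscillatory inputs \cite{KJ,Li}.

\begin{lemma}\label{l:track}
Let $X_1,X_2$ be Stokes fields whose Lie algebra $\g$ satisfies (R1) and (R2).
Let $\Psi$ be an incompressible motion, and let $K\subset\Omega$ be compact.
Then $\Psi$ is a uniform limit on $[0,1]\times K$ of flows of fields
$\alpha_1(s)X_1+\alpha_2(s)X_2$, with smooth $\alpha_i$, that keep $K$ in
$\Omega$.
\end{lemma}

\begin{proof}
Take a compact neighborhood of $\bigcup_s\Psi_s(K)$ in $\Omega$. By
Lemma~\ref{l:dense} and a partition of unity in $s$, the generator of $\Psi$ is
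a uniform limit there of finite sums $\sum\alpha_j(s)Y_j$, where the $Y_j$ are
iterated brackets of $X_1,X_2$. By Gronwall's lemma, their flows converge to
$\Psi$ on $[0,1]\times K$.

In such a sum, replace a term $\alpha(s)[X,Y]$ of maximal length by
\[
\frac{\sqrt2}{\eps}\Big(\alpha(s)\cos(s/\eps^2)\,X+\sin(s/\eps^2)\,Y\Big).
\]
By Lemma~\ref{l:avg}, the flow changes as little as we wish when $\eps$ is
small. After finitely many replacements, only $X_1$ and $X_2$ remain.
\end{proof}

\begin{theorem}[Controllability by one pump]\label{th:one}
Let $\Gamma\subset\partial\Omega$ be a faceted set, and let $f_0$ be a profile.
A generic $f\in\mathcal F(f_0,\Gamma)$ has the following property for all
$\nu>0$ and $\nu_{tur}>0$. For every incompressible motion $\Psi$, every
compact $K\subset\Omega$ and every $\delta>0$, there are $T>0$ and a scalar
control $g\in C_c^\infty(0,T)$ for system \eqref{eq:state} with $N=1$ that
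tracks $\Psi$ on $K$ with accuracy $\delta$ and satisfies
\[
\|g\|_{C^1([0,T])}+\|g\|_{L^2(0,T)}\le\delta .
\]
More precisely, this holds for every smooth domain and every profile such that
the Lie algebra generated by the fields \eqref{eq:SM} satisfies (R1) and (R2).
\end{theorem}

\begin{proof}
Under (R1) and (R2), Lemma~\ref{l:track} approximates $\Psi$ within $\delta/2$
by the flow of some $\alpha_1S_f+\alpha_2M_f$. Proposition~\ref{p:eff}(i)
tracks that flow with accuracy $\delta/2$ and gives the bound on $g$. By
Proposition~\ref{p:gen}(i), the rank conditions are generic, and they do not
involve $\nu$ or $\nu_{tur}$.
\end{proof}

\begin{theorem}[Controllability by two pumps at vanishing cost]\label{th:two}
Let $\Gamma^1,\Gamma^2$ be faceted sets, and let $f_0^1,f_0^2$ be profiles. A
generic pair in $\mathcal F(f_0^1,\Gamma^1)\times\mathcal F(f_0^2,\Gamma^2)$
has the following property for all $\nu>0$ and $\nu_{tur}\ge0$. For all
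$\Psi,K,\delta$ as in Theorem~\ref{th:one}, there are $T>0$ and a control
$g\in C_c^\infty(0,T)^2$ that tracks $\Psi$ on $K$ with accuracy $\delta$ and
satisfies $J(g)\le\delta$.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{p:gen}(ii), Lemma~\ref{l:track} and
Proposition~\ref{p:eff}(ii).
\end{proof}

The number two in Theorem~\ref{th:two} is optimal.

\begin{theorem}[Positive cost of one pump]\label{th:floor}
Let $N=1$ and $\nu_{tur}\ge0$, and let $f\ne0$ be any profile. There are an
incompressible motion $\Psi$, a compact $K\subset\Omega$ and $\delta,J_0>0$
such that every control tracking $\Psi$ on $K$ with accuracy $\delta$, on any
time interval, has $J(g)\ge J_0$.
\end{theorem}

\begin{proof}
Suppose that $\eta=\|g\|_{H^1(0,T)}$ is small. Since $g(0)=0$, we have
$|g|\le\eta$. Test the equation with $r=v-gS$, where $S=S_f$. By monotonicity
of $e\mapsto|e|e$,
\[
\frac12\frac{d}{dt}\|r\|_{L^2}^2+\nu\|\nabla r\|_{L^2}^2
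\le C(|g'|+g^2)\|\nabla r\|_{L^2}+C|g|\,\|r\|_{L^2}^2 .
\]
Hence, with $C$ independent of $T$,
\begin{equation}\label{eq:energy}
\sup_t\|v\|_{L^2}^2+\int_0^T\|v\|_{H^1}^2\,dt\le C\eta^2 .
\end{equation}
The equation also gives $r=\partial_tR+r_2$, with
$R=-\mathcal A^{-1}\mathbb Pv$ and $r_2=\mathcal A^{-1}\mathbb P\mathcal N(v)$.
Here $\|R\|_{H^2}\le C\|v\|_{L^2}$. By duality with
$\mathcal A^{-1}\mathbb P:L^\infty\to C^1$, we also have
$\|r_2\|_{L^1}\le C\|v\|_{H^1}^2$.

Extend $S$ to a smooth compactly supported field on $\R^3$. Let
$G(t)=\int_0^tg$, and let $\varphi=e^{-G(t)S}$ be the flow of $S$ at time
$-G(t)$. Along a trajectory, $\frac d{dt}\varphi(\mathcal X)=(D\varphi\,r)(\mathcal X)$.
So, as long as $|G|\le1$,
\[
\Big|\frac d{dt}(\varphi-D\varphi\,R)(\mathcal X)\Big|
\le C\big(|r_2|+|v||\nabla R|+(|g|+|v|)|R|\big)(\mathcal X).
\]
Integrate in time and over a compact set $K$ whose trajectories stay in
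$\Omega$. Since $\mathcal X$ preserves volume, \eqref{eq:energy} gives
\begin{equation}\label{eq:scallop}
\int_K|\mathcal X(t,x)-e^{G(t)S}x|\,dx\le C\eta
\qquad\text{as long as }|G|\le1 .
\end{equation}

Now let $K$ be the union of two disjoint closed balls $B_1,B_2\subset\Omega$.
Choose $\Psi$ that fixes $B_1$ pointwise at all times, with
$d_2=\int_{B_2}|\Psi_1(x)-x|\,dx>0$. By analyticity, $S\not\equiv0$ on $B_1$.
So we can fix $G_0\in(0,1)$ such that
\[
\int_{B_1}|e^{\pm G_0S}x-x|\,dx>0,\qquad
\int_{B_2}|e^{sS}x-x|\,dx\le\frac{d_2}2\quad\text{for }|s|\le G_0 .
\]
If $\delta$ and $\eta$ are small enough, tracking on $B_1$ and
\eqref{eq:scallop} prevent $|G|$ from reaching $G_0$. Then \eqref{eq:scallop}
at $t=T$ contradicts tracking on $B_2$.
\end{proof}

We finish with the quantity constrained in \cite{FMA}, the mean oxygen
concentration in an open control region $\Omega_C\subset\Omega$. For an initial
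concentration $0\le u^0\in L^\infty(\Omega)$, no rearrangement of the water can
give a mean larger than
\[
\lambda^*=\sup\Big\{\frac1{|\Omega_C|}\int_Du^0\,dx:\ D\subset\Omega,\ |D|=|\Omega_C|\Big\}.
\]

\begin{corollary}[Oxygenation of the control region]
In the setting of Theorem~\ref{th:one} or Theorem~\ref{th:two}, for every
$\delta>0$ there is a control, with the bounds stated there, that has the
following property. Let $u_\mu\in C([0,T];L^1(\Omega))$ be nonnegative
distributional solutions of
\[
\partial_tu_\mu+v\cdot\nabla u_\mu-\mu\Delta u_\mu=A_\mu\quad\text{in }\Omega\times(0,T),
\qquad u_\mu(0)=u^0,
\]
with any boundary conditions. Assume that, as $\mu\to0$, $u_\mu$ stays bounded
and $A_\mu$ tends to zero in $L^1(\Omega\times(0,T))$. Then
\[
\liminf_{\mu\to0}\frac1{|\Omega_C|}\int_{\Omega_C}u_\mu(T)\,dx\ge\lambda^*-\delta .
\]
\end{corollary}

\begin{proof}
Take a nearly optimal $D$. Up to sets of small measure, $D$ and $\Omega_C$ are
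unions of equally many cubes from a face-connected family of small grid cubes
in $\Omega$. Exchanges of adjacent cubes generate all permutations of this
family. Each exchange is realized, up to small measure, by a compactly
supported incompressible motion \cite{BG}. So there are an incompressible
motion $\Psi$ and a compact $K\subset D$ with $\Psi_1(K)\subset\Omega_C$ and
$\int_Ku^0\ge(\lambda^*-\delta)|\Omega_C|$. Track $\Psi$ so accurately that
$\mathcal X(T,K)\subset\Omega_C$.

Transport by $v$ a cutoff function that equals $1$ on $K$ and is supported
close to $K$. This gives $\zeta\in C_c^1([0,T]\times\Omega)$ with
$0\le\zeta\le1$ and $\operatorname{supp}\zeta(T)\subset\Omega_C$. For a close
spatial mollification $\tilde\zeta$ of $\zeta$,
\[
\int_{\Omega_C}u_\mu(T)\ge\int_\Omega u^0\tilde\zeta(0)
+\int_0^T\!\!\int_\Omega\Big(u_\mu(\partial_t+v\cdot\nabla+\mu\Delta)\tilde\zeta+A_\mu\tilde\zeta\Big).
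\]
Let $\mu\to0$, and then let $\tilde\zeta\to\zeta$ in $C^1$.
\end{proof}

\begin{remark}
Some condition on the profiles is necessary. If the reservoir and the profiles
are symmetric in a plane, then by uniqueness no water crosses that plane.
\end{remark}

\begin{remark}
Our proofs give no useful bound on the horizon $T$, and the corollary requires
diffusion and reaction to be negligible over that horizon. The controls of
Theorem~\ref{th:two} satisfy the constraint $\|g^k\|_{H^1}\le c$ of \cite{FMA}
for any given $c>0$, while those of Theorem~\ref{th:one} may need a large $c$.
We have not treated buoyancy or pumps that run in one direction only, and we do
not decide whether one pump suffices when $\nu_{tur}=0$.
\end{remark}

\end{document}
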